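# Geometric convergence of correlatively sparse Lagrange multiplier expression relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence rate of the correlatively sparse Lagrange multiplier expression (CS-LME) relaxation of Qu and Tang. To each edge of the clique tree we attach an isotropic algebraic variety, and we prove that the relaxation converges geometrically when the Liouville form has local primitives on these varieties. This is the case for every quadratic program, convex or not, with no condition on the number or the degeneracy of its minimizers. The result is sharp in two respects. For a box-constrained quadratic program in three variables, the relaxation is never exact and its error decays no faster than geometrically. For a box-constrained cubic program, the error at order $d$ is at least a constant times $d^{-3}$.

## 1. Introduction

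Let $\mathcal I_1,\dots,\mathcal I_s$ be subsets of $[n]:=\{1,\dots,n\}$ with union $[n]$, and write $x^{(i)}:=(x_k)_{k\in\mathcal I_i}$. We consider the polynomial optimization problem

$$
\min_{x\in\mathbb R^n}\ f(x):=\sum_{i=1}^s f_i(x^{(i)})\quad\text{s.t.}\quad g^{(i)}(x^{(i)})\ge0,\ \ h^{(i)}(x^{(i)})=0\quad(i\in[s]),\tag{1.1}
$$

with minimum value $f_{\min}$. We assume the *running intersection property* (RIP): for each $j\ge2$, the set $\mathcal C_j:=\mathcal I_j\cap(\mathcal I_1\cup\dots\cup\mathcal I_{j-1})$ is contained in $\mathcal I_{\mathrm{pa}(j)}$ for some $\mathrm{pa}(j)<j$.

The Moment-SOS hierarchy of Lasserre [6] bounds $f_{\min}$ from below by semidefinite programs. Nie [10] strengthened it with the Karush–Kuhn–Tucker (KKT) conditions, writing the multipliers as polynomials in $x$. His hierarchy is exact at a finite order even when the minimizers are degenerate, but it does not preserve sparsity. The correlatively sparse SOS (CS-SOS) hierarchy [7, 17] does preserve it. Qu and Tang [12] combined the two approaches. Their CS-LME relaxation splits the KKT system into blocks by means of auxiliary variables $\nu$. They showed that its bounds $\vartheta_d$ dominate the CS-SOS bounds $\rho_d$ and converge to $f_{\min}$, and they left finite convergence open.

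Several rates are known for the other hierarchies. Korda, Magron and Ríos-Zertuche [5] proved polynomial rates for CS-SOS. Nie, Qu, Tang and Zhang [11] characterized its tightness. For the dense hierarchy on the hypercube, the worst-case rate $\Theta(d^{-4})$ is announced in [16]. Bach and Rudi [1] obtained exponential convergence for trigonometric polynomials under a nondegeneracy condition at the minimizers. To our knowledge, the published rates for CS-LME are only those inherited from $\vartheta_d\ge\rho_d$.

In this paper we ask: *do the auxiliary variables change the rate of convergence, and what determines the new rate?* Our main contributions are as follows.

- We attach to each edge of the clique tree an isotropic variety in the space of the shared variables $y$ and the auxiliary variables $\nu$. If the form $\nu^\top\mathrm dy$ has local primitives on these varieties at the optimal points, then $f_{\min}-\vartheta_d\le Ce^{-cd}$ (Theorem 4.1). Primitives exist at all smooth points and all quasi-homogeneous singular points.
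- We deduce geometric convergence for every quadratic program to which the relaxation applies, after adding large ball constraints (Corollary 4.2). For box constraints nothing needs to be added. In contrast, the CS-SOS error can be at least $c\,d^{-2}$ for such problems.
- We show that geometric convergence cannot be improved to finite convergence, even for a box-constrained quadratic program with a unique minimizer (Theorem 5.2 and Example 5.4). We also show that it fails for cubic objectives (Theorem 5.5).

Section 2 recalls the relaxation. The varieties are studied in Section 3, and geometric convergence is proved in Section 4. Section 5 gives the lower bounds, and Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Notation

For tuples $\phi,\psi$ of polynomials in $z$, let $\mathrm{IQ}(\phi,\psi)_{2d}$ be the set of polynomials $\sigma_0+\sum_l\sigma_l\psi_l+\sum_l\xi_l\phi_l$, where the $\sigma_l$ are sums of squares (SOS), $\xi_l\in\mathbb R[z]$, and every term has degree at most $2d$. The union of these sets over $d$ is $\mathrm{IQ}(\phi,\psi)$. It is *archimedean* if it contains $R^2-\|z\|^2$ for some $R$.

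For a complex variety $Y$, let $I(Y)$ be the ideal of real polynomials vanishing on $Y$. We write $\mathrm d$ for the exterior derivative and put $t_\pm:=\max(\pm t,0)$. The letters $C,c$ denote positive constants that do not depend on $d$.

### 2.2. The CS-LME relaxation

The map $\mathrm{pa}$ defines a tree on $[s]$ with root $1$. Let $\mathcal D_i$ be the set of children of $i$. We label an edge by its child. The edge $j$ carries the variables

$$
w_j:=(y_j,\nu_j),\qquad y_j:=(x_k)_{k\in\mathcal C_j},\qquad \nu_j:=(\nu_{j,k})_{k\in\mathcal C_j},
$$

where the $\nu_{j,k}$ are new. The tuple $w_1$ is empty. Block $i$ has the $N_i$ variables $z^{(i)}:=(x^{(i)},\nu_i,(\nu_j)_{j\in\mathcal D_i})$, and $z$ denotes the tuple of all $N$ variables. The variables that block $j$ shares with blocks $1,\dots,j-1$ are exactly $w_j$. Padding vectors with zeros, put

$$
F^{(i)}:=\nabla f_i(x^{(i)})-\nu_i+\sum_{j\in\mathcal D_i}\nu_j .
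$$

Let $c^{(i)}:=(g^{(i)},h^{(i)})$. The following assumption is taken from [12].

**Assumption 1.** Each $c^{(i)}$ is nonsingular: at every complex point, the gradients of those $c^{(i)}_l$ that vanish there are linearly independent.

By [10, Section 5], there is then a polynomial matrix $L^{(i)}(x^{(i)})$ such that, over $\mathbb C$,

$$
\lambda_lc^{(i)}_l=0\ \text{ for all } l\quad\Longrightarrow\quad\lambda=L^{(i)}\sum\nolimits_l\lambda_l\nabla c^{(i)}_l.\tag{2.1}
$$

The CS-LME of block $i$ is $p^{(i)}:=L^{(i)}F^{(i)}$. Let $\phi^{(i)}$ consist of the entries of $F^{(i)}-\sum_lp^{(i)}_l\nabla c^{(i)}_l$, the entries of $h^{(i)}$, and the products $p^{(i)}_lg^{(i)}_l$. Let $\psi^{(i)}$ consist of the $g^{(i)}_l$ and their multipliers $p^{(i)}_l$. We allow further polynomials in $z^{(i)}$, such as ball constraints, to be appended to $\psi^{(i)}$. Define

$$
\mathcal Z:=\{z\in\mathbb R^N:\ \phi^{(i)}=0,\ \psi^{(i)}\ge0\ \ (i\in[s])\}.
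$$

When nothing is appended, the projection of $\mathcal Z$ to $x$ is the set of KKT points of (1.1) [12, Section 3]. The CS-LME relaxation of order $d$ is

$$
\vartheta_d:=\sup\{\gamma:\ f-\gamma\in Q_d\},\qquad Q_d:=\sum_{i=1}^s\mathrm{IQ}(\phi^{(i)},\psi^{(i)})_{2d},
$$

where the $i$th summand is formed in $\mathbb R[z^{(i)}]$. The CS-SOS bound $\rho_d$ is defined in the same way from $(h^{(i)},g^{(i)})$ in $\mathbb R[x^{(i)}]$.

### 2.3. Bounded moments

Call $p\in\mathbb R[z^{(i)}]$ *bounded* if there are $R\ge1$ and $\kappa\in\mathbb N$ such that $R^{2r}-p^{2r}\in Q_{\kappa r}$ for all $r\ge1$.

**Assumption 2.** The set $\mathcal M:=\{z\in\mathcal Z:f(x)=f_{\min}\}$ is nonempty, and every variable is bounded.

Under this assumption, $\mathcal Z$ and $\mathcal M$ are compact and $\vartheta_d\le f_{\min}$. We fix $R$ and $\kappa$ that work for all variables.

**Lemma 2.1.** *Every variable is bounded in each of the following cases.*

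1. *Every $\mathrm{IQ}(\phi^{(i)},\psi^{(i)})$ is archimedean.*
2. *Each $x_k$ occurs in the constraints of exactly one block $i(k)$, and the set $\mathrm{IQ}(h^{(i(k))},g^{(i(k))})$ contains $R^2-x_k^2$ for some $R$.*

*Proof.* The polynomial $R^{2r}-p^{2r}$ is $R^2-p^2$ times an SOS. This proves the first case, and shows that the $x_k$ are bounded in the second.

Sums and products of bounded polynomials of one block are bounded, because $2^{2r-1}(p^{2r}+q^{2r})-(p+q)^{2r}$ and $p^{4r}+q^{4r}-2(pq)^{2r}$ are nonnegative binary forms in $p,q$, hence SOS. Adding an entry of $\pm\phi^{(i)}$ also preserves boundedness.

The blocks containing $x_k$ form a subtree. For each of them other than $i(k)$, the entry of $F^{(i)}$ indexed by $k$ is an entry of $\phi^{(i)}$. It expresses the variable $\nu_{j,k}$ on the edge towards $i(k)$ through $\partial f_i/\partial x_k$ and the variables $\nu_{j',k}$ on the other edges at $i$. Induction from the leaves towards $i(k)$ shows that all $\nu_{j,k}$ are bounded. ∎

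The second case covers box constraints $a\le x_k\le b$, $a<b$, with both bounds on $x_k$ assigned to one block. Indeed, $(b-a)(b-x_k)(x_k-a)=(b-x_k)^2(x_k-a)+(x_k-a)^2(b-x_k)$.

**Lemma 2.2.** *Under Assumption 2, for all large $d$ there is a linear functional $\mathcal L_d$ on $\mathcal P_d:=\sum_i\mathbb R[z^{(i)}]_{2d}$, nonnegative on $Q_d$, such that*

$$
\mathcal L_d(1)=1,\qquad \mathcal L_d(f)\le\vartheta_{\kappa d},\qquad|\mathcal L_d(z^\alpha)|\le R^{|\alpha|}\quad(z^\alpha\in\mathcal P_d).
$$

*Proof.* By Hurwitz's theorem [4], $\sum_k\frac{\alpha_k}{2d}t_k^{2d}\pm t^\alpha$ is SOS when $|\alpha|=2d$. Apply this to the variables of one block together with the constant $R$. It follows that the convex cone $Q_{\kappa d}\cap\mathcal P_d$ contains $R^{|\alpha|}\pm z^\alpha$ for every monomial $z^\alpha\in\mathcal P_d$. So $1$ is an interior point of this cone, and $\vartheta_{\kappa d}$ is finite. By its definition, $f-\vartheta_{\kappa d}$ is not an interior point. A separating functional is positive at $1$, and after normalization it has the stated properties. ∎

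## 3. Interface varieties and local certificates

We first illustrate the idea on a problem with two blocks.

**Example 3.1.** For $0<t\le1$, consider

$$
\min\ \underbrace{x_1^2-2x_1x_2}_{f_1}+\underbrace{(x_2+x_3)^2}_{f_2}\quad\text{s.t.}\quad0\le x_1\le1,\ \ -1\le x_2\le t,\ \ 0\le x_3\le1.\tag{3.1}
$$

The bounds on $x_1,x_2$ belong to block 1. Since $f=(x_1-x_2-x_3)^2+2x_1x_3$, we have $f_{\min}=0$, attained at $(y_+,y,y_-)$ for all $y\in[-1,t]$.

Write $y=x_2$. Eliminating $x_3$ from the equations of block 2 gives the lines $\nu=0$, $\nu=2y$ and $\nu=2y+2$. On the two lines through the origin, $\nu\,\mathrm dy$ is the differential of $q:=y\nu/2$. Near the origin, $f_1+q$ and $f_2-q$ vanish on the solutions of the equations of their blocks. So $f=(f_1+q)+(f_2-q)$ is an exact local certificate. Without $\nu$, the role of $q$ would have to be played by the nonsmooth function $y_+^2$.

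### 3.1. Interface varieties

For $i=s,s-1,\dots,1$, define

$$
Y_i:=\{z^{(i)}\in\mathbb C^{N_i}:\ \phi^{(i)}=0,\ w_j\in W_j\ (j\in\mathcal D_i)\},\qquad W_i:=\text{Zariski closure of }w_i(Y_i).
$$

We call $W_j$, $j\ge2$, the *interface varieties*. All these sets are invariant under complex conjugation, and $z^{(i)}\in Y_i$ for every $z\in\mathcal Z$.

Let $\eta_j:=\nu_j^\top\mathrm dy_j$ be the *Liouville form*, with $\eta_1=0$. Along a holomorphic disc in $Y_i$, one of $p^{(i)}_l$ and $c^{(i)}_l$ vanishes identically for each $l$. Hence $(F^{(i)})^\top\mathrm dx^{(i)}=\sum_lp^{(i)}_l\,\mathrm dc^{(i)}_l=0$, that is,

$$
\mathrm df_i=\eta_i-\sum_{j\in\mathcal D_i}\eta_j\qquad\text{along every holomorphic disc in }Y_i.\tag{3.2}
$$

A variety is *isotropic* if the symplectic form vanishes on its regular part. Every subvariety of an isotropic variety is isotropic [2, Proposition 1.3.30].

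**Lemma 3.2.** *The pullback of $\mathrm d\eta_j$ by any holomorphic map from a complex manifold into $W_j$ is zero.*

*Proof.* Suppose the claim holds for the children of $i$. Differentiating (3.2) gives $\mathrm d\eta_i=0$ on the regular part of $Y_i$. By generic smoothness of the projection $w_i$, the variety $W_i$ is isotropic.

Let $\gamma$ be a holomorphic map from a connected manifold into $W_i$. The Zariski closure of its image is isotropic, and $\gamma$ maps a dense open set into the regular part of this closure. Hence $\gamma^*\mathrm d\eta_i=0$. ∎

The relaxation enforces the equations of $Y_i$, although they are not among its constraints. The argument below is a sparse version of the fact that kernels of moment matrices generate real radical ideals [8].

**Lemma 3.3.** *If $p\in I(Y_i)$, then for all large $d$ we have $\mathcal L_d(pq)=0$ for every $q\in\mathbb R[z^{(i)}]_d$.*

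*Proof.* Let $\mathcal N_i$ be the set of $p\in\mathbb R[z^{(i)}]$ with $\mathcal L_d(p^2)=0$ for all large $d$. By the Cauchy–Schwarz inequality, such a $p$ satisfies $\mathcal L_d(pq)=0$ for $\deg q\le d$ and large $d$. It follows that $\mathcal N_i$ is an ideal. It contains $\phi^{(i)}$, and it is radical, since $p^2\in\mathcal N_i$ gives $\mathcal L_d(p^2\cdot1)=0$.

Suppose $I(Y_j)\subseteq\mathcal N_j$ for all $j\in\mathcal D_i$. The polynomials in $I(W_j)$ belong to $I(Y_j)$ and involve only $w_j$, so they belong to $\mathcal N_i$. By the Nullstellensatz, $I(Y_i)\subseteq\mathcal N_i$. ∎

### 3.2. Primitives of the Liouville form

**Definition 3.4.** A *primitive* on an open set $U\subseteq\mathbb C^{2|\mathcal C_j|}$ is a holomorphic function $q$ on $U$, real at real points, such that $\mathrm dq=\eta_j$ along every holomorphic disc in $W_j\cap U$. We say that $W_j$ is *exact* at a real point $b$ if a primitive exists on a neighborhood of $b$.

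Exactness of this form on singular Lagrangian varieties was studied by Givental [3]. We say that $W_j$ is *quasi-homogeneous* at $b$ if, in some holomorphic coordinates $\xi$ on a polydisc centered at $b$, it is invariant under $t\cdot\xi:=(t^{n_k}\xi_k)_k$ for $|t|\le1$, where the $n_k$ are positive integers. Smooth points are examples. The first part of the next result is the classical homotopy argument; see [13].

**Proposition 3.5.** *If $W_j$ is quasi-homogeneous at a real point $b$, then it is exact at $b$. If every $f_i$ has degree at most two and all constraints in (1.1) are affine, then every $W_j$ is exact at all its real points.*

*Proof.* Let $q(\xi)$ be the integral of $\eta_j$ along the path $t\cdot\xi$, $0\le t\le1$. It is holomorphic in $\xi$. If $\gamma$ is a disc in $W_j$, then the pullback of $\eta_j$ by $(t,\zeta)\mapsto t\cdot\gamma(\zeta)$ is closed by Lemma 3.2. This map is constant at $t=0$, so Stokes' formula gives $\mathrm dq=\eta_j$ along $\gamma$. The function $\frac12\big(q(w)+\overline{q(\bar w)}\big)$ is then a primitive near $b$.

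In the quadratic case, $F^{(i)}$ is affine and the gradients of the constraints are constant. By (2.1), the complex zero set of $\phi^{(i)}$ is the union of the affine subspaces

$$
\big\{z^{(i)}:\ c^{(i)}_l=0\ (l\in A),\ \ F^{(i)}\in\operatorname{span}\{\nabla c^{(i)}_l:l\in A\}\big\},
$$

where $A$ runs over the index sets that contain all equality constraints. By induction, every $Y_i$ and $W_i$ is a finite union of affine subspaces. Near each of its points, such a union is a cone with vertex at that point. ∎

In the quadratic case, a primitive at $b=(y^0,\nu^0)$ is $\frac12(\nu+\nu^0)^\top(y-y^0)$.

Let $S_i$ be the set of real points of $Y_i$ at which $\psi^{(i)}\ge0$. For $a\in\mathbb R^{N_i}$, let $\mathcal T_i(a)$ be the set of germs at $a$ of the form

$$
\sum\nolimits_lg_l\sigma_l^2+\sum\nolimits_lp_l\xi_l,\qquad g_l\in\{1\}\cup\psi^{(i)},\quad p_l\in I(Y_i),\tag{3.3}
$$

where the sums are finite and $\sigma_l,\xi_l$ are real analytic germs.

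**Lemma 3.6.** *Let $H$ be a real analytic germ at $a\in\mathbb R^{N_i}$.*

1. *For every $\delta>0$, we have $H-H(a)+\delta\in\mathcal T_i(a)$.*
2. *If $a\notin S_i$, then $H\in\mathcal T_i(a)$.*
3. *Suppose $a\in Y_i$ and $H=f_i-q_i(w_i)+\sum_{j\in\mathcal D_i}q_j(w_j)$, where each $q_j$ is a primitive near $w_j(a)$ and $q_1=0$. Then $H$ is constant on $Y_i$ near $a$, and $H-H(a)\in\mathcal T_i(a)$.*

*Proof.* (1) A germ that is positive at $a$ is a square.

(2) If $a\notin Y_i$, some $p\in I(Y_i)$ is an invertible germ. Otherwise $g(a)<0$ for some $g\in\psi^{(i)}$. Then $-1=g\,((-g)^{-1/2})^2\in\mathcal T_i(a)$, and the claim follows from (1).

(3) By (3.2), $\mathrm dH=0$ on the regular part of $Y_i$ near $a$. Each irreducible component of the analytic germ $(Y_i,a)$ has a representative whose regular part is connected and dense. So $H=H(a)$ on $Y_i$ near $a$. The holomorphic germs vanishing on an algebraic set are generated by the polynomials vanishing on it [14, Proposition 4]. Hence $H-H(a)=\sum_lp_l\xi_l$ with $p_l\in I(Y_i)$, and we take real parts. ∎

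## 4. Convergence of the CS-LME relaxation

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, and $W_j$ is exact at every point of $w_j(\mathcal M)$ for each $j\ge2$. Then there are $C,c>0$ such that, for all large $d$,*

$$
0\le f_{\min}-\vartheta_d\le Ce^{-cd}.
$$

**Corollary 4.2.** *Suppose every $f_i$ has degree at most two, the constraints are affine, Assumption 1 holds, and (1.1) has a minimizer. Append $R_0^2-\|z^{(i)}\|^2$ to each $\psi^{(i)}$, with $R_0$ sufficiently large. Then $0\le f_{\min}-\vartheta_d\le Ce^{-cd}$ for all large $d$. For box constraints, with both bounds on each variable assigned to one block, the same holds with nothing appended.*

*Proof.* Since the constraints are affine, a minimizer is a KKT point. So $\mathcal M\ne\emptyset$ when $R_0$ is large. Now apply Lemma 2.1, Proposition 3.5 and Theorem 4.1. ∎

The local certificates of Lemma 3.6 need not be restrictions of a global one. We combine them up to an exponentially small error by localizing $\mathcal L_d$ with Gaussians. The use of Gaussians and truncated Taylor series is modeled on analytic microlocal analysis [15].

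### 4.1. Gaussian localization

Call a quantity *negligible* if it is $O(e^{-cd})$ for some $c>0$. Throughout, $d$ is large and $\mathcal L:=\mathcal L_d$. Fix a block $i$, and write $z$ for $z^{(i)}$.

The power series $\sigma=\sum\sigma_\alpha z^\alpha$ with finite norm $\|\sigma\|_*:=\sum|\sigma_\alpha|(2R)^{|\alpha|}$ form a Banach algebra. Extend $\mathcal L$ to it by setting $\mathcal L(z^\alpha)=0$ for $|\alpha|>2d$. The extensions in adjacent blocks agree on series in the shared variables. If $\sigma$ has no terms of degree less than $k$, then $|\mathcal L(\sigma)|\le2^{-k}\|\sigma\|_*$.

Write $\sigma=\sigma'+\sigma''$, where $\sigma'$ collects the terms of degree less than $d/2$. For fixed $g\in\{1\}\cup\psi^{(i)}$ and $p\in I(Y_i)$, we have $\mathcal L(g\sigma'^2)\ge0$ and, by Lemma 3.3, $\mathcal L(p\sigma')=0$. Since $\sigma^2-\sigma'^2=\sigma''(\sigma+\sigma')$, we obtain

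$$
\mathcal L(g\sigma^2)\ge-2^{1-d/2}\|g\|_*\|\sigma\|_*^2,\qquad|\mathcal L(p\sigma)|\le2^{-d/2}\|p\|_*\|\sigma\|_*.\tag{4.1}
$$

Put

$$
K:=12NR^2,\quad B:=2\sqrt K,\quad\Lambda:=2R+B,\quad\tau:=\frac{d}{4(K+N\Lambda^2+3)},\quad\mathbb B_i:=[-B,B]^{N_i}.
$$

Then $2^{-d/2}\le e^{-(K+N\Lambda^2+3)\tau}$. For $a\in\mathbb R^{N_i}$, let

$$
u_a:=\sum\nolimits_k(z_k-a_k)^2,\qquad G_a:=(\tau/\pi)^{N_i/2}e^{-\tau u_a}.
$$

Expanding $u_a$ and using $4R|a_k|\le8R^2+a_k^2/2$, we get

$$
\|e^{-tu_a}\|_*\le e^{t(K-\|a\|^2/2)}\qquad(t\ge0).\tag{4.2}
$$

So $a\mapsto G_a$ is integrable in the Banach algebra, and its integral is $1$. Integrating out some coordinates of $a$ gives the Gaussian in the remaining variables. Since $\|a\|^2>4K$ outside $\mathbb B_i$, we also have

$$
\int_{a\notin\mathbb B_i}\|G_a\|_*\,\mathrm da\le C\tau^Ne^{-K\tau/2}.\tag{4.3}
$$

**Lemma 4.3.** *For $a\in\mathbb B_i$ and $\alpha\ne0$, we have $\big|\mathcal L\big((z-a)^\alpha e^{-\tau u_a}\big)\big|\le(|\alpha|/\tau)^{|\alpha|/2}$.*

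*Proof.* Let $e_\alpha:=(\tau^{|\alpha|}/\alpha!)^{1/2}(z-a)^\alpha e^{-\tau u_a/2}$. Then $\sum_\alpha e_\alpha^2=1$. By (4.2) and $\|z_k-a_k\|_*\le\Lambda$, we have $\sum_\alpha\|e_\alpha\|_*^2\le e^{(K+N\Lambda^2)\tau}$. Apply (4.1) to each term of

$$
1\pm2e_0e_\alpha=(e_0\pm e_\alpha)^2+\sum_{\alpha'\ne0,\alpha}e_{\alpha'}^2 .
$$

This gives $1\pm2\mathcal L(e_0e_\alpha)\ge-4e^{-3\tau}\ge-1$. So $|\mathcal L(e_0e_\alpha)|\le1$, and the claim follows from $\alpha!\le|\alpha|^{|\alpha|}$. ∎

For a parameter $\beta>0$, let $J_aH$ be the Taylor polynomial of $H$ at $a$ of degree $r:=\lfloor\beta\tau\rfloor$.

**Lemma 4.4.** *Let $\hat a\in\mathbb B_i$ and $H\in\mathcal T_i(\hat a)$. There is a neighborhood $U$ of $\hat a$ such that, for every sufficiently small fixed $\beta$,*

$$
\mathcal L(G_a\,J_aH)\ge-Ce^{-cd}\qquad\text{for all }a\in U\cap\mathbb B_i .
$$

*Proof.* Write $H$ as in (3.3). For a series $\sigma=\sum s_\alpha(z-a)^\alpha$, put $|\sigma|_a:=\sum|s_\alpha|\varrho^{|\alpha|}$. This norm is submultiplicative. By Cauchy's estimates, there are $U$ and $\varrho\in(0,1]$ such that the norms of $H,g_l,\sigma_l,p_l,\xi_l$ are bounded uniformly for $a\in U$. Take $\beta$ with $12\beta\le\varrho^2$ and $(\Lambda/\varrho)^\beta\le e$. Let

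$$
P:=\sum\nolimits_lg_l(J_a\sigma_l)^2+\sum\nolimits_lp_l\,J_a\xi_l .
$$

The polynomials $J_a\sigma_l$ and $J_a\xi_l$ have $\|\cdot\|_*$-norm at most $C(\Lambda/\varrho)^r\le Ce^\tau$. So (4.1) and (4.2) give

$$
\mathcal L(Pe^{-\tau u_a})\ge-C2^{-d/2}e^{(K+2)\tau}\ge-Ce^{-\tau}.
$$

The difference $E:=J_aH-P$ is a polynomial in $z-a$ whose terms have degrees in $(r,3r]$, and $|E|_a\le C$. By Lemma 4.3,

$$
|\mathcal L(Ee^{-\tau u_a})|\le C\max_{r<k\le3r}\Big(\frac k{\tau\varrho^2}\Big)^{k/2}\le C2^{-r}.
$$

Both bounds remain negligible after multiplication by $(\tau/\pi)^{N_i/2}$. ∎

### 4.2. Proof of Theorem 4.1

By Lemma 2.2 and the monotonicity of $\vartheta_d$, it suffices to show that $\mathcal L(f)\ge f_{\min}-Ce^{-cd}$.

*Step 1: choice of primitives.* For $j\ge2$, cover the compact set $w_j(\mathcal M)$ by finitely many real open balls $U_{j,1},U_{j,2},\dots$, such that a primitive $q_{j,l}$ exists on a complex neighborhood of the closure of $U_{j,l}$. Let $U_{j,0}$ be the complement of their union, and put $q_{j,0}:=0$. The *label* of a point $b$ is the least $l$ with $b\in U_{j,l}$.

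A point $a\in\mathbb R^{N_i}$ thus has a tuple of labels $\ell(a)$, one for each edge at $i$. For a tuple $\ell$, let

$$
H_{i,\ell}:=f_i-q_{i,\ell_i}(w_i)+\sum_{j\in\mathcal D_i}q_{j,\ell_j}(w_j),
$$

where the second term is absent for $i=1$. This function is analytic near the compact set

$$
X_{i,\ell}:=\{a\in\mathbb B_i:\ w_j(a)\text{ lies in the closure of }U_{j,\ell_j}\text{ for every edge }j\text{ at }i\}.
$$

If each edge has the same label in its two blocks, then $\sum_iH_{i,\ell}=f$.

*Step 2: step functions below $H_{i,\ell}$.* Let $\Gamma:=|f_{\min}|+s\,(1+\max_{i,\ell}\max_{X_{i,\ell}}|H_{i,\ell}|)$, and let $0<\delta\le1$. For $\hat a\in X_{i,\ell}$, put

$$
\gamma_{i,\ell}(\hat a):=\begin{cases}\Gamma&\text{if }\hat a\notin S_i,\\ H_{i,\ell}(\hat a)&\text{if }\hat a\in S_i\text{ and no label in }\ell\text{ is }0,\\ H_{i,\ell}(\hat a)-\delta&\text{otherwise.}\end{cases}
$$

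By Lemma 3.6, $H_{i,\ell}-\gamma_{i,\ell}(\hat a)\in\mathcal T_i(\hat a)$. Cover $X_{i,\ell}$ by finitely many open balls of radius less than $\delta$, each contained in the neighborhood that Lemma 4.4 gives for its center.

For $a\in\mathbb B_i$, let $\hat a$ be the center of the first ball that contains $a$ in the cover of $X_{i,\ell(a)}$. Put $\chi_i(a):=\gamma_{i,\ell(a)}(\hat a)$. Outside $\mathbb B_i$, put $\chi_i:=\Gamma$. Each $\chi_i$ is a Borel function with finitely many values. We claim that, if $\delta$ is small enough,

$$
\sum_{i=1}^s\chi_i(a^{(i)})\ge f_{\min}\qquad\text{for all }a\in\mathbb R^N.\tag{4.4}
$$

Suppose (4.4) fails at points $a_\delta$ for a sequence $\delta\to0$. No term of the sum equals $\Gamma$. So $a_\delta^{(i)}\in\mathbb B_i$, and the associated centers $\hat a_\delta^{(i)}$ lie in $S_i$. After passing to a subsequence, the labels are constant and $a_\delta$ converges to a point $z^*$.

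Then $\hat a^{(i)}_\delta\to z^{*(i)}\in S_i\cap X_{i,\ell}$ for all $i$, so $z^*\in\mathcal Z$. The sum in (4.4) converges to $f(z^*)$. Hence $f(z^*)\le f_{\min}$, that is, $z^*\in\mathcal M$. Since $U_{j,0}$ is closed and disjoint from $w_j(\mathcal M)$, no label is $0$. By Lemma 3.6(3), for small $\delta$,

$$
\chi_i(a^{(i)}_\delta)=H_{i,\ell}(\hat a^{(i)}_\delta)=H_{i,\ell}(z^{*(i)}).
$$

The sum in (4.4) therefore equals $f_{\min}$, which is a contradiction. We now fix $\delta$ so that (4.4) holds.

*Step 3: integration.* Fix $\beta$ so small that Lemma 4.4 applies to all of the finitely many balls, and that $\|J_bq_{j,l}\|_*\le Ce^\tau$ for $b\in U_{j,l}$. The latter is possible by Cauchy's estimates. Let $l(b)$ be the label of $b$, let $G_b$ be the Gaussian in the variables $w_j$, and put

$$
\mu_j:=\int\mathcal L\big(G_b\,J_bq_{j,l(b)}\big)\,\mathrm db,\qquad\mu_1:=0.
$$

For large $d$ we have $J_af_i=f_i$. Integrating out the coordinates on which each term does not depend gives

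$$
\int_{\mathbb R^{N_i}}\mathcal L\big(G_a\,J_aH_{i,\ell(a)}\big)\,\mathrm da=\mathcal L(f_i)-\mu_i+\sum_{j\in\mathcal D_i}\mu_j .
$$

The right sides add up to $\mathcal L(f)$. Let $m_i(a):=\mathcal L(G_a)$. On $\mathbb B_i$, Lemma 4.4 shows that the integrand is at least $\chi_i(a)m_i(a)-Ce^{-cd}$. Outside $\mathbb B_i$, the integrals of the integrand and of $\chi_im_i$ are negligible by (4.3), since $K\ge12$. Therefore

$$
\mathcal L(f)\ge\sum_{i=1}^s\int\chi_i\,m_i\,\mathrm da-Ce^{-cd}.\tag{4.5}
$$

*Step 4: gluing.* Each $m_i$ has integral $1$. The functions $m_j$ and $m_{\mathrm{pa}(j)}$ have the same marginal in $w_j$, namely $b\mapsto\mathcal L(G_b)$. By (4.1) and (4.2),

$$
m_i(a)\ge-2\tau^Ne^{-3\tau}e^{-\|a\|^2/2}.
$$

Let $\varphi_i$ be the standard normal density on $\mathbb R^{N_i}$. For large $d$, the functions $\tilde m_i:=(m_i+e^{-\tau}\varphi_i)/(1+e^{-\tau})$ are positive probability densities, and they still have common marginals $\bar m_j$ in $w_j$.

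As in [7], the RIP implies that $\tilde m_1\prod_{j\ge2}\tilde m_j/\bar m_j$ is a probability density on $\mathbb R^N$ with marginals $\tilde m_i$. Integrating (4.4) against it gives $\sum_i\int\chi_i\tilde m_i\ge f_{\min}$. The $\chi_i$ are bounded and do not depend on $d$, so replacing $\tilde m_i$ by $m_i$ changes this sum by a negligible amount. Together with (4.5), this proves the theorem. ∎

## 5. Lower bounds

The problems in this section have two blocks, box constraints and $f_{\min}=0$. The bounds on the shared variables $y$ belong to block 1. Assumption 1 is clear, and Assumption 2 holds by Lemma 2.1. The lower bounds remain valid if sufficiently large ball constraints are appended.

Let $\mathcal Z_1$ be the set of pairs $(x^{(1)},\nu)$ such that $x^{(1)}$ is a KKT point of $f_1+\nu^\top y$ under the constraints of block 1. Define $\mathcal Z_2$ in the same way with $f_2-\nu^\top y$. The following observation is the two-block case of [11, Lemma 2.1].

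**Lemma 5.1.** *Let $2d\ge\max_i\deg f_i$ and $f+\varepsilon\in Q_d$. Then there is $q\in\mathbb R[y,\nu]_{2d}$ with $q\ge-f_1$ on $\mathcal Z_1$ and $q\le f_2+\varepsilon$ on $\mathcal Z_2$. In particular, $0\le q-f_2\le\varepsilon$ on $\mathcal M$.*

*Proof.* Write $f+\varepsilon=\sigma_1+\sigma_2$ with $\sigma_i\in\mathrm{IQ}(\phi^{(i)},\psi^{(i)})_{2d}$. The polynomial $q:=\sigma_1-f_1=f_2+\varepsilon-\sigma_2$ involves only variables common to both blocks. ∎

### 5.1. Quadratic programs

**Theorem 5.2.** *For problem (3.1) and all large $d$,*

$$
t^2e^{-4d\sqrt t}\le f_{\min}-\vartheta_d\le Ce^{-cd}.
$$

*For $t=1$, the CS-SOS bounds satisfy $f_{\min}-\rho_d\ge c\,d^{-2}$.*

*Proof.* The upper bound is Corollary 4.2. Let $q$ be as in Lemma 5.1. For $y\in[-1,0]$, the point $(0,y,-y)$ with $\nu=0$ lies in $\mathcal M$, and $f_2=0$ there. So $|q(y,0)|\le\varepsilon$ on $[-1,0]$.

The point $(x_1,x_2)=(t,t)$ minimizes $f_1$ on the box of block 1. So it lies in $\mathcal Z_1$ with $\nu=0$, and $q(t,0)\ge t^2$. By the extremal property of the Chebyshev polynomial $T_{2d}$,

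$$
t^2\le\varepsilon\,T_{2d}(1+2t)\le\varepsilon\,e^{4d\sqrt t}.
$$

For CS-SOS, the argument of Lemma 5.1 gives $q\in\mathbb R[y]_{2d}$ with $0\le q-y_+^2\le\varepsilon$ on $[-1,1]$. Then $|q(y)-4q(y/2)|\le4\varepsilon$ there. Bernstein's inequality gives $|q'''(y)-\frac12q'''(y/2)|\le Cd^3\varepsilon$ on $[-\frac12,\frac12]$, and hence $|q'''|\le2Cd^3\varepsilon$ on that interval.

Take the third difference at the nodes $-\zeta,0,\zeta,2\zeta$, with $\zeta=1/(4d)$. It equals $\zeta^2$ for $y_+^2$, and it is $O(\varepsilon)$ for both $q$ and $q-y_+^2$. So $\varepsilon\ge c\,d^{-2}$. ∎

**Remark 5.3.** The number $t^2$ is the area of the triangle bounded by $\nu=0$, $\nu=2y$ and $y=t$. The form $\nu\,\mathrm dy$ has a primitive near each point of this triangle, but its integral around the triangle is not zero. Taking $t=d^{-2}$ gives an error of at least $e^{-4}d^{-4}$. So the constants in Corollary 4.2 must depend on the instance, even for three variables and bounded coefficients.

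Finite convergence can also fail when the minimizer is unique. The next example uses two cones that no polynomial separates, a phenomenon that goes back to Mostowski [9].

**Example 5.4.** Let $y\in[-1,1]^2$, $u\in[0,1]^5$, $v\in[0,1]^2$, and

$$
\begin{aligned}
f_1&=(y_1-u_1+u_3)^2+(y_2-u_2+u_4)^2+u_1u_2+u_1u_3+u_2u_4+u_5(y_1+\tfrac12),\\
f_2&=(y_1-2v_1-v_2)^2+(y_2-v_1-2v_2)^2.
\end{aligned}
$$

Let $A_1:=\{y:\min(y_1,y_2)\le0\}$, and let $A_2$ be the cone generated by $(2,1)$ and $(1,2)$. If $y_1\le-\frac12$, then $f\ge y_1^2+y_1+\frac12>0$. If $y_1>-\frac12$, all terms are nonnegative. They vanish only if $y\in A_1\cap A_2=\{0\}$, and then $u=0$ and $v=0$. So the origin is the unique minimizer.

For small $y\in A_1$, the choice $u=((y_1)_+,(y_2)_+,(y_1)_-,(y_2)_-,0)$ gives a local minimizer of $f_1$ with value $0$. For small $y\in A_2$, some $v$ gives $f_2=0$. The minimum of $f_1$ is $-\frac12$, attained with $y=(-1,0)$. All these points lie in $\mathcal Z_1$ or $\mathcal Z_2$ with $\nu=0$.

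Suppose $\vartheta_d=0$ for some $d$. For each $\varepsilon>0$, Lemma 5.1 gives a polynomial $q(\cdot,0)$ of degree at most $2d$ that is at least $\frac12$ at $(-1,0)$. In a fixed neighborhood of the origin, it is nonnegative on $A_1$ and at most $\varepsilon$ on $A_2$. Normalize these polynomials and let $\varepsilon\to0$ along a subsequence. The limit is nonzero, and its homogeneous part $P$ of lowest degree satisfies $P\ge0$ on $A_1$ and $P\le0$ on $A_2$.

Since $A_1$ contains two opposite quadrants, $P$ has even degree. Since $-A_2\subseteq A_1$, it then vanishes on $A_2$, which is a contradiction. Hence $\vartheta_d<f_{\min}$ for all $d$.

### 5.2. Cubic programs

**Theorem 5.5.** *There is a box-constrained problem with a cubic objective, two blocks and two shared variables for which $f_{\min}-\vartheta_d\ge c\,d^{-3}$ for all large $d$.*

*Proof.* Cubic forms on $\mathbb R^4$ form a space of dimension 20. Choose points $(a_l,b_l)\in\mathbb R^2\times\mathbb R^2$, $l=1,\dots,20$, such that no nonzero cubic form vanishes at all of them. A generic choice works. After rescaling, we may assume that $a_0:=(1,0),a_1,\dots,a_{20}$ are pairwise linearly independent unit vectors. Put $n_0(t):=t^2a_0$ and $n_l(t):=tb_l$ for $l\ge1$. Define

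$$
\Psi_l(t,y):=\int_0^tn_l(\zeta)^\top a_l\,\mathrm d\zeta+n_l(t)^\top(y-ta_l),\qquad\text{so that}\quad\partial_t\Psi_l=n_l'(t)^\top(y-ta_l).
$$

For $u=(u_l^+,u_l^-)_{l=0}^{20}\in[0,1]^{42}$ and $y\in[-2,2]^2$, let $t_l:=u_l^+-u_l^-$ and

$$
\Psi(u,y):=\sum_l\Psi_l(t_l,y),\qquad P(u,y):=\Big\|y-\sum_lt_la_l\Big\|^2+\sum_{l<k}(u_l^++u_l^-)(u_k^++u_k^-).
$$

With a second copy $v$ of $u$ and a constant $M$, take

$$
f_1:=MP(u,y)-\Psi(u,y),\qquad f_2:=MP(v,y)+\Psi(v,y).
$$

We first show that $f\ge0$ on the box when $M$ is large. Let $t=t_l$ have the largest absolute value among $t_0,\dots,t_{20}$, and let $e:=\sum_{k\ne l}|t_k|$. Then $|t|e\le P$ and $e^2\le20P$, so $\|y-ta_l\|\le C\sqrt P$. Moreover,

$$
|\Psi(u,y)-\Psi_l(t,y)|\le Ce(\|y\|+e)\le Ce(|t|+\sqrt P)\le CP(u,y).
$$

Let $(k,t')$ be the corresponding index and value for $v$, and put $\Delta:=\|y-ta_l\|+\|y-t'a_k\|$. Then $\Delta^2\le C(P(u,y)+P(v,y))$.

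If $k=l$, then $|t-t'|\le\Delta$, and $|\partial_t\Psi_l|\le C\Delta$ between $t$ and $t'$. If $k\ne l$, linear independence gives $|t|+|t'|+\|y\|\le C\Delta$. In both cases $|\Psi_l(t,y)-\Psi_k(t',y)|\le C\Delta^2$. Hence $|\Psi(u,y)-\Psi(v,y)|\le C(P(u,y)+P(v,y))$, and any $M\ge C$ works.

For each $l$ and each $t\in[-1,1]$, take $y=ta_l$ and $u=v$, with $u_l^\pm=t_\pm$ and all other entries zero. Then $f=0$, so this point is a minimizer and a KKT point. Its auxiliary variable is $\nu=\nabla_yf_2=n_l(t)$. At this point, $f_2=\frac12y^\top\nu$ if $l\ge1$, and $f_2=\frac12y^\top\nu-t^3/6$ if $l=0$.

Let $q$ be as in Lemma 5.1, and put $\hat q:=q-\frac12y^\top\nu$. For $t\in[-1,1]$,

$$
|\hat q(ta_l,tb_l)|\le\varepsilon\quad(l\ge1),\qquad|\hat q(ta_0,t^2a_0)+t^3/6|\le\varepsilon.
$$

By Bernstein's inequality, the coefficients of $t^2$ and $t^3$ in these univariate polynomials are $O(d^3\varepsilon)$. So the quadratic and cubic homogeneous parts of $\hat q$ are $O(d^3\varepsilon)$ at the twenty points $(a_l,b_l)$. No nonzero quadratic or cubic form vanishes at all these points. Hence all coefficients of these two parts are $O(d^3\varepsilon)$.

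The coefficient of $t^3$ in $\hat q(ta_0,t^2a_0)$ is the sum of the coefficients of $y_1^3$ and $y_1\nu_1$ in $\hat q$, so it is $O(d^3\varepsilon)$. It also equals $-\frac16+O(d^3\varepsilon)$. Therefore $\varepsilon\ge c\,d^{-3}$. ∎

**Remark 5.6.** By Theorem 4.1, the interface variety of this problem is not exact at some optimal point. So the exactness hypothesis cannot be dropped. The only cubic terms in the objective are multiples of $t_0^2$. Introducing in each block a variable constrained to equal $t_0^2$ gives a quadratic objective, and the same proof applies. Thus Corollary 4.2 also fails if each block is allowed one quadratic equation.

## 6. Conclusions and discussions

The auxiliary variables of the CS-LME relaxation do change the rate of convergence. A nonsmooth value function on the shared variables can become a locally analytic function on the interface variety, and then the relaxation converges geometrically. For a fixed quadratic program, accuracy $\varepsilon$ is reached at order $O(\log(1/\varepsilon))$, whereas CS-SOS may need order $\Omega(\varepsilon^{-1/2})$. Our examples show that the unconditional form of the finite convergence question in [12] has a negative answer. They are not generic, and they do not bear on its generic form.

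Several questions remain. Our constants come from compactness arguments, and it would be useful to bound them for quadratic programs in terms of error bounds for the KKT system. The exactness condition is sufficient, but we have not shown that any version of it is necessary. Finally, we do not know whether $d^{-3}$ is the worst rate of the CS-LME relaxation for box-constrained problems.

## References

[1] F. Bach and A. Rudi, *Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials*, SIAM J. Optim., 33 (2023).

[2] N. Chriss and V. Ginzburg, *Representation Theory and Complex Geometry*, Birkhäuser, 1997.

[3] A. B. Givental, *Singular Lagrangian varieties and their Lagrangian mappings*, J. Soviet Math., 52 (1990).

[4] A. Hurwitz, *Über den Vergleich des arithmetischen und des geometrischen Mittels*, J. Reine Angew. Math., 108 (1891).

[5] M. Korda, V. Magron, and R. Ríos-Zertuche, *Convergence rates for sums-of-squares hierarchies with correlative sparsity*, arXiv:2303.14824.

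[6] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001), pp. 796–817.

[7] J. B. Lasserre, *Convergent SDP-relaxations in polynomial optimization with sparsity*, SIAM J. Optim., 17 (2006), pp. 822–843.

[8] J. B. Lasserre, M. Laurent, and P. Rostalski, *Semidefinite characterization and computation of zero-dimensional real radical ideals*, Found. Comput. Math., 8 (2008).

[9] T. Mostowski, *Some properties of the ring of Nash functions*, Ann. Scuola Norm. Sup. Pisa, 3 (1976).

[10] J. Nie, *Tight relaxations for polynomial optimization and Lagrange multiplier expressions*, Math. Program., 178 (2019), pp. 1–37.

[11] J. Nie, Z. Qu, X. Tang, and L. Zhang, *A characterization for tightness of the sparse Moment-SOS hierarchy*, arXiv:2406.06882.

[12] Z. Qu and X. Tang, *A correlatively sparse Lagrange multiplier expression relaxation for polynomial optimization*, arXiv:2208.03979.

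[13] H.-J. Reiffen, *Das Lemma von Poincaré für holomorphe Differentialformen auf komplexen Räumen*, Math. Z., 101 (1967).

[14] J.-P. Serre, *Géométrie algébrique et géométrie analytique*, Ann. Inst. Fourier, 6 (1956), pp. 1–42.

[15] J. Sjöstrand, *Singularités analytiques microlocales*, Astérisque, 95 (1982).

[16] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638.

[17] H. Waki, S. Kim, M. Kojima, and M. Muramatsu, *Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity*, SIAM J. Optim., 17 (2006), pp. 218–242.
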